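\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ldet}{ldet}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\capa}{cap}
\newcommand{\one}{\mathbf{e}}
\newcommand{\T}{{\mathsf T}}
\newcommand{\znlp}[1]{z_{\text{\rm NLP-Id}(#1)}}

\title{Closing the gap of the NLP-Id bound for\\ maximum-entropy sampling by scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At feasible 0/1 points, the objective function of the NLP-Id relaxation of the
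maximum-entropy sampling problem (MESP) does not depend on its scaling parameter, so the
parameter may be chosen separately at each point. We prove that the best such choice closes
the integrality gap on every instance, and that fractional local maximizers of the resulting
nonconvex relaxation arise only from ties. With only $m$ values of the parameter and sample
size $s\ge2$, the worst-case gap has order exactly $s/m^2$, and suitable values come from one
semidefinite program. We also obtain a sharp bound on the gap at each fixed value, which
improves a known guarantee for D-optimal data fusion.
\end{abstract}

\section{Introduction}

The NLP bound of \cite{AFLW} is the oldest upper bound for the maximum-entropy sampling
problem (MESP) that comes from convex programming. Its simplest version, NLP-Id, was recently
identified with the natural bound for 0/1 D-optimality \cite{PFL}. Anstreicher, Fampa, Lee, Li
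and Ponte \cite{AFLLP} then let its scaling parameter $\gamma$ vary freely. They proved that
the relaxation is a convex program for $\gamma$ outside the ``forbidden region''
$(1/\lambda_{\max},1/\lambda_{\min})$, and that the bound improves as $\gamma$ approaches this
region from either side. In their examples, it keeps improving for some distance inside.

That work asks where the relaxation is convex. We ask how much of the integrality gap scaling
can remove. The value of $\gamma$ is immaterial at feasible 0/1 points, so the bound remains
valid if $\gamma$ depends on the point $x$. The linx relaxation and its refinements are concave
in $x$ and convex in the logarithm of the scaling \cite{CFLL,SK}, so by the minimax theorem
they gain nothing from this freedom. For NLP-Id, we find that it removes the entire gap,
although there are instances on which no finite set of values does. We determine, up to a
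constant factor, the worst-case gap that $m$ values leave. Because MESP is NP-hard \cite{KLQ},
the exact relaxation is not a new polynomial-time bound. It does have consequences for the
convex NLP-Id relaxations, which we work out.

The NLP-Id objective is the ``softmax extension'' of \cite{GKT} for the matrix $\gamma C$. The
closest earlier result that we know is an inequality of Anari and Oveis Gharan \cite{AO} for
stable polynomials. It gives a second route to the exactness of the optimal value (see
Remark~\ref{rem:AO}), but it does not address local maximizers or finitely many scalings.
Bansal, Li, Singh and Xu \cite{BLSX} use the Laplacian structure of determinantal covariance
matrices to find directions of positive curvature, after adding a regularizer that leaves a
constant factor of slack. We use the same structure in a setting with no slack.

\smallskip
\noindent{\bf Organization and contributions.}
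In \S\ref{sec:defs}, we define the bounds and record how the objective depends on $\gamma$.
In \S\ref{sec:exact}, we describe the fractional local maximizers under pointwise scaling and
deduce exactness. In \S\ref{sec:finite}, we give $m$ explicit values of $\gamma$ that leave a
gap of $O(s/m^2)$, whatever the order and the condition number of $C$, and we construct
instances on which any $m$ values leave a gap of $\Omega(s/m^2)$. In \S\ref{sec:single}, we
return to a single $\gamma$. We bound the gap sharply, improving \cite[Cor.~16]{DDF}. We
explain the monotonicity that was observed numerically in \cite{AFLLP}. Finally, we show that
one forbidden $\gamma$ closes the gap when $C$ or $C^{-1}$ is tridiagonal.

\smallskip
\noindent{\bf Notation.}
We write $N:=\{1,\dots,n\}$, $\one$ for an all-one vector, $\one_i$ for a standard unit
vector, and $I$ for an identity matrix. The positive-definite matrices of order $n$ form
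$\mathbb S^n_{++}$. The diagonal matrix with diagonal $x$ is $\Diag(x)$, the diagonal of a
matrix $X$ is $\diag(X)$, and $\Diag(X)$ abbreviates $\Diag(\diag(X))$. We use $X_{S,T}$ for
submatrices, $X^{(2)}$ for the entrywise square, and $\ldet$ for $\log\det$. The empty matrix
has determinant $1$. Throughout, $t=\log\gamma$, and primes on functions denote derivatives
in $t$.

\section{MESP, NLP-Id, and pointwise scaling}\label{sec:defs}

\noindent{\bf MESP.}
Fix $C\in\mathbb S^n_{++}$ and an integer $0<s<n$. For integers $0\le k\le n$, let
\[
z_k:=\max\{\ldet C_{S,S}~:~S\subseteq N,\ |S|=k\},
\]
so that $z_s$ is the optimal value of MESP$(C,s)$. We extend $z_k$ to real $k\in[0,n]$ by
linear interpolation, and we let $P_k:=\{x\in[0,1]^n:\one^\T x=k\}$. Recall that
$\det C_{S\cup i,S\cup i}/\det C_{S,S}$ is the conditional variance of variable $i\notin S$
given $S$, and that it does not increase when $S$ grows.

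\medskip
\noindent{\bf NLP-Id bound.}
For $x\in[0,1]^n$ and $t\in\mathbb R$, let
\[
L(x,t):=\ldet\big(I+\Diag(x)^{1/2}(e^tC-I)\Diag(x)^{1/2}\big),\qquad f(x,t):=L(x,t)-st .
\]
The scaled NLP-Id bound of \cite{AFLLP} is $\znlp{\gamma}:=\max_{x\in P_s}f(x,\log\gamma)$.
We always mean the global maximum, whether or not $f(\cdot,\log\gamma)$ is concave. Expanding
in principal minors, as in \cite{GKT}, gives
\begin{equation}\label{eq:expand}
L(x,t)=\log\sum_{S\subseteq N}\pi_x(S)\,e^{t|S|}\det C_{S,S},\qquad
\pi_x(S):=\prod_{i\in S}x_i\prod_{i\notin S}(1-x_i).
\end{equation}
Let $\mu_{x,t}$ be the distribution on subsets of $N$ that is proportional to the terms of
this sum. Then $L'(x,t)$ is the mean of $|S|$ under $\mu_{x,t}$. If $x$ is the indicator
vector of an $s$-set $S$, then $f(x,t)=\ldet C_{S,S}$ for all $t$. Hence the following is an
upper bound on $z_s$.

\begin{definition}[pointwise-scaled NLP-Id bound]
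For a nonempty finite set $\Gamma\subset(0,\infty)$, or for $\Gamma=(0,\infty)$, let
\[
z_\Gamma:=\max_{x\in P_s}\ \min_{\gamma\in\Gamma}\ f(x,\log\gamma).
\]
\end{definition}

We will work on one face of the cube at a time. Given $x\in[0,1]^n$, let
\[
O:=\{i:x_i=1\},\qquad F:=\{i:0<x_i<1\},\qquad \hat C:=C_{F,F}-C_{F,O}C_{O,O}^{-1}C_{O,F}.
\]
The points with these sets $O$ and $F$ are $x(\theta)$, $\theta\in\mathbb R^F$, where
$x_i(\theta):=e^{\theta_i}/(1+e^{\theta_i})$ for $i\in F$. With
$D_\theta:=\Diag\big((e^{\theta_i/2})_{i\in F}\big)$, define
\[
a(\theta):=\ldet(I+D_\theta\hat CD_\theta),\qquad b(\theta):=\sum_{i\in F}\log(1+e^{\theta_i}).
\]

\begin{lemma}\label{lem:basic}
If $F\neq\emptyset$ and $x=x(\theta)$, then
\begin{equation}\label{eq:face}
L(x,t)=\ldet C_{O,O}+|O|t+a(\theta+t\one)-b(\theta).
\end{equation}
The function $L'(x,\cdot)$ increases from $|O|$ to $|O|+|F|$, and we have $0<L''\le L'$ and
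$|L'''|\le L''$.
\end{lemma}

\begin{proof}
Only the sets $S=O\cup J$ with $J\subseteq F$ contribute to \eqref{eq:expand}. For them,
$\pi_x(S)=e^{-b(\theta)}\prod_{i\in J}e^{\theta_i}$ and
$\det C_{S,S}=\det C_{O,O}\det\hat C_{J,J}$. Summing over $J$ gives \eqref{eq:face}. Let
$\nu_i>0$ be the eigenvalues of $D_\theta\hat CD_\theta$, and let
$\kappa_i:=e^t\nu_i/(1+e^t\nu_i)$. The other claims follow from
\[
\textstyle L'=|O|+\sum_i\kappa_i,\qquad L''=\sum_i\kappa_i(1-\kappa_i),\qquad
L'''=\sum_i\kappa_i(1-\kappa_i)(1-2\kappa_i).\qedhere
\]
\end{proof}

In particular, for real $k\in[0,n]$ and $x\in P_k$, the minimum in
\[
\phi_k(x):=\min_{t\in\mathbb R}\{L(x,t)-kt\}
\]
is attained, and $z_{(0,\infty)}$ is the maximum of $\phi_s$ over $P_s$.

\section{Exactness of pointwise scaling through the Hessian}\label{sec:exact}

We treat real $k$, because we will need it in \S\ref{sec:finite}. First, we eliminate the
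constraint $\one^\T x=k$. Fix $O$, $F$ and $k$ such that $r:=k-|O|$ lies in $(0,|F|)$, and let
\[
\bar a(\theta):=\min_t\{a(\theta+t\one)-rt\},\qquad
\bar b(\theta):=\min_t\{b(\theta+t\one)-rt\}.
\]
Both minimands have a positive second derivative in $t$, and a first derivative that runs from
$-r$ to $|F|-r$. So both minimizers are unique and depend smoothly on $\theta$. Let $u(\theta)$
be the minimizer for $\bar b$.

\begin{lemma}\label{lem:free}
For every $\theta\in\mathbb R^F$, the point $y:=x(\theta+u(\theta)\one)$ lies in $P_k$, and
\[
\phi_k(y)=\ldet C_{O,O}+\bar a(\theta)-\bar b(\theta).
\]
If $x(\theta)\in P_k$, then $u(\theta)=0$.
\end{lemma}

\begin{proof}
Because $\nabla b(\theta)=x_F(\theta)$, the optimality condition for $t=u(\theta)$ says exactly
that $x(\theta+t\one)\in P_k$. With $u:=u(\theta)$, \eqref{eq:face} gives
$\phi_k(y)=\ldet C_{O,O}+\bar a(\theta+u\one)-b(\theta+u\one)$. Finally,
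$\bar a(\theta+u\one)=\bar a(\theta)+ru$ and $b(\theta+u\one)=\bar b(\theta)+ru$.
\end{proof}

Differentiating $a(\theta)=\one^\T\theta+\ldet(D_\theta^{-2}+\hat C)$ gives the familiar mean
and covariance of a determinantal point process:
\begin{equation}\label{eq:hess}
\nabla a(\theta)=\diag(K),\qquad \nabla^2a(\theta)=\Diag(K)-K^{(2)},\qquad
K:=I-(I+D_\theta\hat CD_\theta)^{-1}.
\end{equation}
Note that $0\prec K\prec I$. The next lemma compares such a Hessian with its own diagonal. Its
proof adapts the trace computation behind Foster's theorem on effective resistances
\cite{Foster}.

\begin{lemma}\label{lem:foster}
Let $0\prec K\prec I$, $\Sigma:=\Diag(K)-K^{(2)}$ and $W:=\Diag(\Sigma)$. Then $\Sigma\succ0$.
If $K$ is not diagonal, then some $v=\one_i-\one_j$ satisfies
$v^\T\Sigma^{-1}v<v^\T W^{-1}v$.
\end{lemma}

\begin{proof}
The vector $g:=\Sigma\one=\diag(K-K^2)$ is positive, and
\[
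\Sigma=\Diag(g)+\Lambda,\qquad
\Lambda:=\sum_{i<j}K_{ij}^2(\one_i-\one_j)(\one_i-\one_j)^\T .
\]
So $\Sigma\succ0$. Both $\Tr(\Sigma W^{-1})$ and $\Tr(\Sigma\Sigma^{-1})$ equal the order of
$\Sigma$. Therefore
\[
\Tr\big(\Lambda(W^{-1}-\Sigma^{-1})\big)=\sum_i g_i\big((\Sigma^{-1})_{ii}-1/\Sigma_{ii}\big).
\]
By the Schur-complement formula, $(\Sigma^{-1})_{ii}\ge1/\Sigma_{ii}$, strictly if row $i$ has
a nonzero off-diagonal entry. So the trace is positive when $K$ is not diagonal, and some term
of $\Lambda$ makes a positive contribution to it.
\end{proof}

\begin{theorem}\label{thm:local}
Let $\hat x\notin\{0,1\}^n$ be a local maximizer of $\phi_k$ on $P_k$, with associated $O$, $F$
and $\hat C$, and let $\tau$ attain the minimum in $\phi_k(\hat x)$. Then
\[
\hat C=e^{-\tau}I\qquad\text{and}\qquad \phi_k(\hat x)=\ldet C_{O,O}-(k-|O|)\tau .
\]
In particular, if $k$ is an integer, then $\phi_k(\hat x)=\ldet C_{S,S}$ for every $k$-set $S$
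with $O\subseteq S\subseteq O\cup F$.
\end{theorem}

\begin{proof}
Write $\hat x=x(\hat\theta)$. By Lemma~\ref{lem:free} and the continuity of $u$, the point
$\hat\theta$ is an unconstrained local maximizer of $\bar a-\bar b$. Let $K$ and
$\Sigma:=\nabla^2a$ be given by \eqref{eq:hess} at $\hat\theta+\tau\one$.

We have $\nabla\bar a(\hat\theta)=\diag(K)$ and $\nabla\bar b(\hat\theta)=\hat x_F$, so the
first-order condition is $\diag(K)=\hat x_F$. Consequently, the diagonal matrix
$\nabla^2b(\hat\theta)$, whose entries are $\hat x_i(1-\hat x_i)$, equals $W:=\Diag(\Sigma)$.
The second-order condition $\nabla^2\bar a(\hat\theta)\preceq\nabla^2\bar b(\hat\theta)$ now
says that, for all $h\in\mathbb R^F$,
\[
\min_t\,(h+t\one)^\T\Sigma(h+t\one)\ \le\ \min_t\,(h+t\one)^\T W(h+t\one)\ \le\ h^\T Wh .
\]
Take any $v$ with $\one^\T v=0$, let $h:=W^{-1}v$, and let $\tilde h=h+t\one$ attain the
minimum on the left. Then $v^\T\tilde h=v^\T W^{-1}v\ge\tilde h^\T\Sigma\tilde h$, and so
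\[
v^\T\Sigma^{-1}v\ \ge\ 2v^\T\tilde h-\tilde h^\T\Sigma\tilde h\ \ge\ v^\T W^{-1}v .
\]
By Lemma~\ref{lem:foster}, $K$ is diagonal, so $K=\Diag(\hat x_F)$. Hence
$e^\tau D_{\hat\theta}\hat CD_{\hat\theta}=K(I-K)^{-1}=D_{\hat\theta}^2$, that is,
$\hat C=e^{-\tau}I$. Then $a(\hat\theta+\tau\one)=b(\hat\theta)$, and \eqref{eq:face} gives the
value of $\phi_k(\hat x)$. For the last claim, note that
\begin{equation}\label{eq:ties}
\ldet C_{S,S}=\ldet C_{O,O}-(|S|-|O|)\tau\qquad
\text{whenever }O\subseteq S\subseteq O\cup F.
\end{equation}
\end{proof}

For integer $k$, a fractional point of $P_k$ has $|F|\ge2$. So if no partial correlation of $C$
vanishes, every local maximizer of $\phi_s$ is a 0/1 point. For arbitrary $C$, we obtain
exactness.

\begin{theorem}\label{thm:exact}
We have $z_{(0,\infty)}=z_s$; that is,
\begin{equation}\label{eq:exact}
z_s=\max_{x\in P_s}\ \min_{\gamma>0}\
\Big\{\ldet\big(I+\Diag(x)^{1/2}(\gamma C-I)\Diag(x)^{1/2}\big)-s\log\gamma\Big\}.
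\end{equation}
More generally, for all $x\in[0,1]^n$ and $t\in\mathbb R$,
\begin{equation}\label{eq:key}
f(x,t)\le z_k+(k-s)t,\qquad\text{where }k:=L'(x,t).
\end{equation}
\end{theorem}

\begin{proof}
Let $k\in[0,n]$. As a minimum of continuous functions, $\phi_k$ is upper semicontinuous, so it
has a maximizer $\hat x$ on $P_k$. If $\hat x$ is a 0/1 point, then $\phi_k(\hat x)\le z_k$ by
definition. Otherwise, the same inequality follows from Theorem~\ref{thm:local}, by
interpolating \eqref{eq:ties} between $|S|=\lfloor k\rfloor$ and $|S|=\lceil k\rceil$. So
$\phi_k\le z_k$ on $P_k$. Taking $k=s$ proves \eqref{eq:exact}.

Inequality \eqref{eq:key} is immediate at 0/1 points. Otherwise, write $x=x(\theta)$. By
Lemma~\ref{lem:basic}, $0<k-|O|<|F|$, and $t$ attains the minimum in $\bar a(\theta)$. Using
$\bar b\le b$ and Lemma~\ref{lem:free}, we get
\[
L(x,t)-kt=\ldet C_{O,O}+\bar a(\theta)-b(\theta)
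\le\phi_k\big(x(\theta+u(\theta)\one)\big)\le z_k .\qedhere
\]
\end{proof}

Thus one function brackets the optimal value: maximizing $f$ over $x$ at any $\gamma$ gives an
upper bound on $z_s$, and minimizing it over $\gamma$ at any $x\in P_s$ gives a lower bound.
Because $L$ is monotone in $C$, applying \eqref{eq:exact} to $C+\varepsilon I$ extends it to
singular $C$ of rank at least $s$, with an infimum over $\gamma$.

\begin{remark}\label{rem:AO}
Write $y^\alpha:=\prod_iy_i^{\alpha_i}$ and $\capa_\alpha(p):=\inf_{y>0}p(y)/y^\alpha$. By
\cite[Thm.~1.1]{AO}, multiaffine real stable polynomials $p,q$ with nonnegative coefficients
satisfy
$\sum_Sp_Sq_S\ge\alpha^\alpha(\one-\alpha)^{\one-\alpha}\capa_\alpha(p)\capa_\alpha(q)$ for
$\alpha\in[0,1]^n$. Take $x\in P_s\cap(0,1)^n$, let $\tau$ attain $\phi_s(x)$, and let $\alpha$
be the vector of marginals of $\mu_{x,\tau}$. Let $p(y):=\det(I+\Diag(y)C)$, and let $q$
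generate the maximum-entropy distribution on $s$-sets with marginals $\alpha$. Then
$\capa_\alpha(q)=1$ and $\capa_\alpha(p)=e^{\phi_s(x)}/(x^\alpha(\one-x)^{\one-\alpha})$. Since
$x^\alpha(\one-x)^{\one-\alpha}\le\alpha^\alpha(\one-\alpha)^{\one-\alpha}$, we recover
$\phi_s(x)\le z_s$.
\end{remark}

\section{Finitely many values of $\gamma$}\label{sec:finite}

\subsection{Choosing good $\gamma$}

A uniform grid for $\log\gamma$ across the forbidden region gives an error that depends on the
condition number of $C$. To avoid this, we locate the values that matter. Let $v_1,\dots,v_n$
be the columns of $C^{1/2}$, and let
\[
\beta:=\min\Big\{\max_{i\in N}v_i^\T Qv_i~:~0\preceq Q\preceq I,\ \Tr Q=n-s\Big\}>0 .
\]
This is the semidefinite relaxation used in \cite{VVYZ} for fitting an $s$-dimensional subspace
to a set of points. It gives an approximate supporting line for $k\mapsto z_k$ at $s$.

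\begin{lemma}\label{lem:beta}
For real $\ell>0$, whenever the subscript lies in $[0,n]$, we have
\[
z_{s-\ell}\le z_s-\ell\log\beta\qquad\text{and}\qquad
z_{s+\ell}\le z_s+\ell\log(e\beta)+2\ell\log(1+s/\ell).
\]
\end{lemma}

\begin{proof}
The right-hand sides are concave in $\ell$ and tend to $z_s$ as $\ell\to0$, so it suffices to
treat integers $\ell$.

Let $R$ attain $z_k$, where $k<s$, and let $Q$ be an orthogonal projector of rank $n-s$ that
annihilates $v_j$ for $j\in R$. Some $i$ has $v_i^\T Qv_i\ge\beta$. The squared distance from
this $v_i$ to the span of $\{v_j:j\in R\}$ is then at least $\beta$. So
$z_{k+1}\ge z_k+\log\beta$, which gives the first inequality.

Let $T$ attain $z_{s+\ell}$, let $\lambda_1\ge\dots\ge\lambda_{s+\ell}$ be the eigenvalues of
$C_{T,T}$, and let $Q$ attain $\beta$. By Ky Fan's principle,
\[
\textstyle\lambda_{s+1}+\dots+\lambda_{s+\ell}\le\Tr\big(Q\sum_{i\in T}v_iv_i^\T\big)
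\le(s+\ell)\beta ,
\]
so $\lambda_{s+1}\cdots\lambda_{s+\ell}\le(\beta(1+s/\ell))^\ell$. Also,
$\lambda_1\cdots\lambda_s$ is at most the sum of the order-$s$ principal minors of $C_{T,T}$,
which is at most $\binom{s+\ell}{\ell}e^{z_s}\le(e(1+s/\ell))^\ell e^{z_s}$. Multiplying these
two estimates gives the second inequality.
\end{proof}

\begin{theorem}\label{thm:upper}
For $\gamma=1/(e\beta)$, we have $\znlp{\gamma}\le z_s+2s$. For $m\ge6$ and
\[
\Gamma:=\big\{(j/m)^4/\beta~:~j=1,\dots,m\big\},
\]
we have $z_\Gamma\le z_s+55s/m^2$. Hence, for every $m\ge1$, some set of at most $m$ values
leaves a gap of at most $55s/m^2$.
\end{theorem}

\begin{proof}
Fix $x\in P_s$, and let $h(t):=f(x,t)-z_s$. If $x$ is a 0/1 point, then $h\le0$. Otherwise, let
$\tau$ minimize $h$, so that $h(\tau)\le0$ by Theorem~\ref{thm:exact}. Put $t^*:=-\log\beta$.
We establish three estimates.

If $t\le\tau$, then $L'(x,t)=s-\ell$ with $0\le\ell\le s$. By \eqref{eq:key} and
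Lemma~\ref{lem:beta}, $h(t)\le\ell(t^*-t)$. So
\begin{equation}\label{eq:left}
h(t)\le s\,(t^*-t)\qquad\text{for }t\le\min\{\tau,t^*\}.
\end{equation}

If $\tau<t\le t^*-1$, then $L'(x,t)=s+\ell$ with $\ell>0$, and $w:=e^{(t+1-t^*)/2}\le1$. The
same two results, together with $\log y\le y-1$, give
$h(t)\le2\ell\log\big(w(1+s/\ell)\big)\le2sw$. So
\begin{equation}\label{eq:right}
h(t)\le2s\,e^{(t+1-t^*)/2}\qquad\text{for }\tau\le t\le t^*-1 .
\end{equation}
At $t=t^*-1$, one of \eqref{eq:left} and \eqref{eq:right} applies, which proves the first
claim of the theorem.

The third estimate is
\begin{equation}\label{eq:near}
h(t)\le4e\,s\,\delta^2e^{(\tau-t^*)/2}\qquad\text{for }\delta:=|t-\tau|\le\tfrac12 .
\end{equation}
From $|h'''|\le h''$, we have $e^{-|y-\tau|}\le h''(y)/h''(\tau)\le e^{|y-\tau|}$ for all $y$.
Integrating twice, as in \cite{Bach}, gives
\[
h(t)-h(\tau)\le(e^\delta-1-\delta)h''(\tau)\le(e-2)\delta^2h''(\tau),\qquad
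h(\tau+1)-h(\tau)\ge h''(\tau)/e .
\]
If $\tau>t^*-2$, then \eqref{eq:near} follows from the first of these and
$h''(\tau)\le L'(x,\tau)=s$. If $\tau\le t^*-2$, we combine the two, using $e(e-2)<2$, to get
\[
h(t)\le(1-2\delta^2)h(\tau)+2\delta^2h(\tau+1)\le2\delta^2h(\tau+1),
\]
and \eqref{eq:near} follows from \eqref{eq:right} at $\tau+1$.

Now let $t_j:=t^*+4\log(j/m)$, so that $e^{(t_j-t^*)/2}=j^2/m^2$. If $\tau>t_m=t^*$, then
$h(t_m)\le0$ by \eqref{eq:left}. Otherwise, let $j$ be least with $t_j\ge\tau$.
\begin{itemize}
\item If $j\le4$, then $t_j\le t^*-1$ because $m\ge6$. By \eqref{eq:right},
$h(t_j)\le32\sqrt e\,s/m^2<55s/m^2$.
\item If $j\ge5$, let $t$ be the nearer of $t_{j-1}$ and $t_j$ to $\tau$. Then
$\delta\le2\log\frac{j}{j-1}\le2.24/j$. By \eqref{eq:near},
$h(t)\le4e\,(2.24)^2s/m^2<55s/m^2$.
\end{itemize}
For the last claim, note that $2s\le55s/m^2$ when $m\le5$.
\end{proof}

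\begin{remark}
By \eqref{eq:expand} and Jacobi's identity, replacing $(C,s,x,\gamma)$ by
$(C^{-1},n-s,\one-x,1/\gamma)$ lowers $f$ by $\ldet C$. This is the link between scaling and
complementation found in \cite{AFLLP}, and it holds for every $\gamma>0$. So the last claim of
Theorem~\ref{thm:upper} holds with $\min\{s,n-s\}$ in place of $s$.
\end{remark}

\subsection{Instances that need many $\gamma$}

Two families of tied optimal solutions can require different values of $\gamma$. A small
example shows that, for this reason, the maximum and the minimum in \eqref{eq:exact} cannot be
exchanged.

\begin{example}
Let $n=6$, $s=2$, $B:=\frac13(2I-\one\one^\T)\in\mathbb R^{3\times3}$, and
\[
C:=D\begin{pmatrix}I&B\\B&I\end{pmatrix}D,\qquad
D:=\Diag\big(1,1,1,\tfrac98,\tfrac89,\tfrac89\big)^{1/2}.
\]
All entries of $B$ are $\pm\frac13$, so $z_2=0$. At $x=(\frac23,\frac23,\frac23,0,0,0)$, the
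objective value is $3\log\frac{1+2\gamma}3-2\log\gamma$, which is positive unless $\gamma=1$.
At $x=(0,0,0,1,\frac12,\frac12)$, it is $2\log\frac{1+8\gamma/9}2-\log\frac{8\gamma}9$, which
is positive unless $\gamma=\frac98$. So $\znlp{\gamma}>z_2$ for every $\gamma$.
\hfill$\clubsuit$
\end{example}

With $m+1$ blocks, the same mechanism matches Theorem~\ref{thm:upper} up to a constant factor.
We have not tried to optimize either constant.

\begin{theorem}\label{thm:lower}
For all $s\ge2$ and $m\ge1$, there is a positive-definite $C$ of order less than $4s(m+1)$ such
that $z_\Gamma\ge z_s+10^{-7}s/m^2$ whenever $|\Gamma|\le m$.
\end{theorem}

\begin{proof}
Let $d$ be the power of two with $2s\le d<4s$. Let $H$ be the normalized Sylvester--Hadamard
matrix of order $d$, which is symmetric and orthogonal, with entries $\pm d^{-1/2}$. Then
$B:=\frac12I+\frac13H$ satisfies $0\prec B\prec I$ and $B_{ii}\ge\frac13$. Let
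\[
G:=I_{m+1}\otimes(I-B)+\one\one^\T\otimes B\succ0 .
\]
We index $G$ by pairs $(u,i)$, with \emph{block} $u\in\{0,\dots,m\}$ and \emph{position}
$i\in\{1,\dots,d\}$. Its diagonal blocks are $I$, and its other blocks are $B$. Let
$r:=\lfloor s/2\rfloor$ and $\tau_u:=u/(324m)$, and define weights
\[
w_{(u,i)}:=\tfrac{s-r}{r}\,\tau_u\quad(i\le r),\qquad w_{(u,i)}:=-\tau_u\quad(i>r).
\]
They lie in $[-\frac1{324},\frac2{324}]$. Let $C:=DGD$, where $D$ is diagonal with entries
$e^{w_{(u,i)}/2}$. Then $\ldet C_{S,S}=w(S)+\ldet G_{S,S}$, where $w(S)$ is the total weight
of $S$.

We claim that $z_s\le0$. Let $|S|=s$, let $S_0$ be a largest intersection of $S$ with a block,
and let $j:=s-|S_0|$. Every $s$-subset of a block has weight at most $0$, and $S_0$ becomes such
a subset when we add $j$ elements of its block. So $w(S_0)\le j/324$, and $w(S)\le j/108$. It
remains to show that $\ldet G_{S,S}\le-j/108$.

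Choose $U$ with $S_0\subseteq U\subseteq S$ that has exactly one element in each position
occurring in $S$, and let $q:=|S\setminus U|\le j$. Each element of $S\setminus U$ has
correlation at least $\frac13$ with an element of $U$, so its conditional variance given $U$,
with respect to $G$, is at most $\frac89$. Hence $\ldet G_{S,S}\le\ldet G_{U,U}-q/9$.

Write $G_{U,U}=I+E$. The matrix $3E$ is a principal submatrix of $H$ minus its block-diagonal
part. So $\Tr E=0$, and the eigenvalues of $E$ lie in $[-\frac23,\frac23]$, where
$\log(1+\lambda)\le\lambda-\lambda^2/3$. Each of the $s-q$ rows of $E$ has at least $j-q$
entries of square $1/(9d)$. Therefore
\[
\ldet G_{U,U}\le-\frac{\Tr(E^2)}3\le-\frac{(s-q)(j-q)}{108\,s}\le-\frac{j-2q}{108}.
\]
Since $2q/108\le q/9$, the claim is proved.

Let $x^u\in P_s$ be supported on block $u$, with value $1$ in the first $r$ positions and value
$\frac12$ in the next $2(s-r)$ positions. As $C$ is diagonal on each block,
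\[
f(x^u,t)=(s-r)\tau_u+rt+2(s-r)\log\frac{1+e^{t-\tau_u}}2-st
=2(s-r)\log\cosh\frac{t-\tau_u}2 .
\]
The $m+1$ open intervals of radius $1/(648m)$ about the $\tau_u$ are disjoint, so one of them
contains no $\log\gamma$ with $\gamma\in\Gamma$. Evaluating at the corresponding $x^u$, and
using $\log\cosh y\ge y^2/3$ for $|y|\le1$, we get
$z_\Gamma\ge s\log\cosh\frac1{1296m}\ge10^{-7}s/m^2$.
\end{proof}

\section{Consequences for a single $\gamma$}\label{sec:single}

\subsection{The gap at a given $\gamma$}

Let $\overline c:=\max_iC_{ii}$ and $\underline c:=1/\max_i(C^{-1})_{ii}$, so that all
conditional variances lie in $[\underline c,\overline c]$. For $y>0$, let
\[
\omega(y):=n\log\Big(1+\frac sn(y-1)\Big)-s\log y .
\]
This function vanishes at $1$, decreases on $(0,1]$, and increases on $[1,\infty)$.

\begin{theorem}\label{thm:gap}
For every $\gamma>0$, we have
$\znlp{\gamma}-z_s\le\max\{\omega(\gamma\underline c),\omega(\gamma\overline c)\}$. Equality
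holds when $C$ is a multiple of $I$.
\end{theorem}

\begin{proof}
Fix $x\in P_s$, and let $f_0(t):=\sum_i\log(1-x_i+x_ie^t)-st$. Concavity of the logarithm gives
$0\le f_0(t)\le\omega(e^t)$. Pair each set $S\not\ni i$ with $S\cup i$ in \eqref{eq:expand}.
This shows that the probability of containing $i$, under $\mu_{x,t}$, lies between the values
of $x_ie^tc/(1-x_i+x_ie^tc)$ at $c=\underline c$ and at $c=\overline c$. Summing over $i$,
\[
f_0'(t+\log\underline c)\le f'(x,t)\le f_0'(t+\log\overline c).
\]
Let $\tau$ minimize $f(x,\cdot)$. Take $c:=\overline c$ if $t\ge\tau$, and $c:=\underline c$
otherwise. Integration gives
\[
f(x,t)-f(x,\tau)\le f_0(t+\log c)-f_0(\tau+\log c)\le\omega(e^tc),
\]
and $f(x,\tau)\le z_s$ by Theorem~\ref{thm:exact}. When $C$ is a multiple of $I$, the point
$x=(s/n)\one$ gives equality.
\end{proof}

Consider a 0/1 D-optimal data-fusion instance, normalized so that the existing information
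matrix is $I$. Its objective function $\ldet(I+A^\T\Diag(x)A)$ is $f(x,0)$ for $C:=I+AA^\T$, so
its natural bound is $\znlp{1}$; see \cite{DDF,AFLLP}. Here
$1\le\underline c\le\overline c=1+\sigma$, where $\sigma$ is the greatest squared norm of a row
of $A$. Theorem~\ref{thm:gap} therefore gives the following.

\begin{corollary}\label{cor:ddf}
The integrality gap of the natural bound for 0/1 D-optimal data fusion is at most
$n\log(1+s\sigma/n)-s\log(1+\sigma)$. For all $n$, $s$ and $\sigma>0$, this is attained by
$A=\sqrt\sigma I$.
\end{corollary}

\begin{remark}
In terms of the same parameters, \cite[Cor.~16]{DDF} bounds the gap by
$n\log\big(1+\frac{\min\{s,n-s\}}{n}\frac{\sigma^2}{1+\sigma}\big)$. Corollary~\ref{cor:ddf} is
strictly better, because $y^{-s/n}\le1-\frac sn+\frac s{ny}$ implies that
$\omega(1+\sigma)\le n\log\big(1+\frac{s(n-s)}{n^2}\frac{\sigma^2}{1+\sigma}\big)$. The estimate
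in \cite[Thm.~14]{DDF} also uses the number of columns of $A$, and it can be smaller when that
number is small.
\end{remark}

\subsection{Monotonicity on intervals of concavity}

In a numerical example in \cite{AFLLP}, the bound stays monotone inside the forbidden region
for as long as the objective function stays concave. This is a general fact, unless one of the
convex relaxations already solves the instance.

\begin{theorem}
The bound $\znlp{\gamma}$ is convex in $\log\gamma$, over all $\gamma>0$. Suppose that
$f(\cdot,\log\gamma)$ is concave on $P_s$ for all $\gamma$ in an interval $\mathcal I$. Then
$\znlp{\gamma}$ is strictly monotone on $\mathcal I$, or it equals $z_s$ for some
$\gamma\in\mathcal I$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}, $Z(t):=\max_{x\in P_s}f(x,t)$ is a maximum of convex functions, so it
is convex. If the bound is not strictly monotone on $\mathcal I$, then $Z$ has a global
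minimizer $\tau$ with $e^\tau\in\mathcal I$. The set $X$ of maximizers of $f(\cdot,\tau)$ on
$P_s$ is compact and convex. By Danskin's theorem, the left and right derivatives of $Z$ at
$\tau$ are $\min_Xf'(x,\tau)\le0$ and $\max_Xf'(x,\tau)\ge0$. As $X$ is connected, some $x\in X$
has $f'(x,\tau)=0$. Then $z_s\le Z(\tau)=\phi_s(x)\le z_s$ by Theorem~\ref{thm:exact}.
\end{proof}

\subsection{Tridiagonal and AR(1) matrices}

We close with a class of instances for which one $\gamma$ suffices. The proof uses a crossover
argument of the kind used for $k$-link paths in \cite{AST}.

\begin{theorem}\label{thm:tri}
If $C$ or $C^{-1}$ is tridiagonal, then the interval $[z_{s-1}-z_s,\,z_s-z_{s+1}]$ is nonempty,
and $\znlp{\gamma}=z_s$ whenever $\log\gamma$ lies in it.
\end{theorem}

\begin{proof}
By \eqref{eq:expand}, $f(x,t)\le\max_k\{z_k+(k-s)t\}$. So it suffices to show that $z_k$ is
concave in $k$. By complementation, we may assume that $C$ is tridiagonal. Write
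$\eta(S):=\ldet C_{S,S}$, and let $S$ and $T$ attain $z_{k-1}$ and $z_{k+1}$.

List the symmetric difference of $S$ and $T$ in increasing order. It has two more elements from
$T$ than from $S$, so two consecutive entries $i<j$ both lie in $T\setminus S$. Strictly between
$i$ and $j$, the sets $S$ and $T$ have the same part $M$. Let $S_1,T_1$ be their parts in
$\{1,\dots,i\}$, and let $S_2,T_2$ be their remaining parts. Choosing $j$ as the first index at
which $T$ leads $S$ by two elements, and $i$ as the preceding entry, we also have
$|T_1|=|S_1|+1$. Then $S_1\cup T_2$ and $T_1\cup S_2$ are $k$-sets.

A missing index splits a tridiagonal determinant into two factors. From $i\notin S$, we get
$\eta(S_1\cup T_2)-\eta(T_2)=\eta(S)-\eta(S_2)$. From $j\notin S$, and then from
$M\subseteq T_2$ and the submodularity of $\eta$, we get
\[
\eta(T_1\cup S_2)-\eta(S_2)=\eta(T_1\cup M)-\eta(M)\ge\eta(T)-\eta(T_2).
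\]
Adding these gives $2z_k\ge\eta(S_1\cup T_2)+\eta(T_1\cup S_2)\ge z_{k-1}+z_{k+1}$.
\end{proof}

\begin{example}
The AR(1) correlation matrix $C_{ij}=\rho^{|i-j|}$ has a tridiagonal inverse, so
Theorem~\ref{thm:tri} applies for every $s$. Here $\det C_{S,S}$ is the product of
$1-\rho^{2g}$ over the differences $g$ between consecutive elements of $S$. Take $n=10$ and
$\rho=0.3$, as in \cite{AFLLP}, and let $s=5$. The optimal differences for $k=4,5,6$ are
$(3,3,3)$, $(2,2,2,3)$ and $(1,2,2,2,2)$. So the gap is zero for
\[
\gamma\in\left[\frac{(1-\rho^6)^2}{(1-\rho^4)^3},\
\frac{1-\rho^6}{(1-\rho^2)(1-\rho^4)}\right]\approx[1.0232,\ 1.1071].
\]
This lies inside the interval $(0.71457,1.67049)$, on which the experiments of \cite{AFLLP}
indicate that concavity fails. \hfill$\clubsuit$
\end{example}

\end{document}
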